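\documentclass[onecolumn,journal,12pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{problem}[thm]{Problem}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Robust Monotonic Convergent Iterative Learning Control with Non-Causal Filters: LMI Design for Trials of Any Length}
\author{Claude}
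\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work studies robust monotonic convergence of iterative learning control for single-input single-output plants of fixed order that depend rationally on a parameter in a simplex with $n$ vertices. The Q-filter and the learning function have fixed finite orders and may be non-causal. Suppose that the plant is robustly stable, and also robustly minimum phase if the Q-filter is non-causal. We show that, for every trial length $N$, the optimal convergence rate is certified within a factor $1+\epsilon$ by one semidefinite program with $O(\epsilon^{-(n-1)/2}\log(2/\epsilon))$ linear matrix inequalities (LMIs) of bounded order. The constants do not depend on $N$, whereas the sum of squares program of Su has size polynomial in $N$. For nominal plants, and for affine numerator uncertainty with a causal Q-filter, $O(\log N)$ LMIs of bounded order are exact, and this number is optimal in the worst case. We also give a plant with one affine parameter for which the $z$-domain condition has no exact LMI representation of any size.
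\end{abstract}

\section{Introduction}

Iterative learning control (ILC) corrects the input of a repeated task by using the error of the previous trial \cite{survey}. In applications the error should decrease at every trial and for every admissible plant. This property is called robust monotonic convergence.

For causal filters, a frequency-domain bound guarantees monotonic convergence on every finite trial \cite{NG}. For non-causal filters the two ends of the trial matter. Sufficient finite-time conditions based on $\mu$-analysis are given in \cite{WDB}, and the gradient algorithm is treated in \cite{OHD}. Frequency-domain criteria for convergence on finite intervals appear in \cite{AKB}. In \cite{KT} the update law is modified by zero padding so that a frequency-domain test applies.

The closest work is that of Su \cite{Su}, who optimizes a learning function of any prescribed order under parametric uncertainty by two hierarchies of sum of squares (SOS) programs. The first \cite[Theorem 6]{Su} treats a trial of length $N$. It uses a $2N\times2N$ matrix polynomial whose degree in general grows linearly with $N$, so its Gram matrix has order $\Omega(N^n)$ for a simplex with $n$ vertices. Convergence bounds for such hierarchies \cite{SH,FF} do not remove this growth. The second \cite[Theorem 12]{Su} works in the $z$-domain and is independent of $N$, but its guarantee for finite trials requires causal filters. The non-causal case is named there as a future direction.

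This work improves both theorems for plants and filters of fixed orders.
\begin{itemize}
\item The finite-trial problem is solved within a factor $1+\epsilon$ at an explicit relaxation level, by LMIs whose order does not depend on $N$. At each level their number is $O(\log N)$. The lowest level is exact for nominal plants, and for affine numerator uncertainty with a causal Q-filter (Theorem~\ref{thm:time}). The order $\log N$ is optimal for exact descriptions (Theorem~\ref{thm:lower}).
\item Let the plant be robustly stable, and robustly minimum phase if the Q-filter is non-causal. Then the finite-trial rate converges with relative error $O(N^{-2})$ to a limit that can exceed the $z$-domain rate (Theorem~\ref{thm:limit}). For a given $\epsilon$, the size of the whole design program is bounded independently of $N$ (Theorem~\ref{thm:main}).
\item The loss $\epsilon$ cannot be removed from the limit problem. For an explicit plant with one affine parameter, no finite system of LMIs describes the learning functions that achieve the rate $1/2$ (Theorem~\ref{thm:no}). In particular, no fixed level of the test in \cite[Lemma 10]{Su} is necessary and sufficient for this plant.
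\end{itemize}

Section II treats finite trials, and Section III treats long trials and the $z$-domain. Section IV gives two examples, and Section V concludes. Borrowed techniques are credited where they are used.

\subsection*{Notation}
The imaginary unit is $\jj$, and $\|\cdot\|$ is the Euclidean or spectral norm. The standard simplex in $\R^n$, $n\ge2$, is $\Lambda$, and its vertices are $e_1,\dots,e_n$. For symmetric matrices, $X\ge0$ means positive semidefinite. Quadratic forms are identified with symmetric matrices, so an inequality between quadratic forms, required for all arguments, is an LMI in their coefficients. An \emph{LMI representation} of a set expresses it as a projection of the solution set of finitely many LMIs with arbitrary real data.

\subsection*{Bernstein coefficients of a matrix polynomial}
Let $X(\lambda)$ be a symmetric matrix polynomial, homogeneous of degree $\delta$. Let $\mathcal X$ be the symmetric $\delta$-linear map with $\mathcal X(\lambda,\dots,\lambda)=X(\lambda)$. Fix an integer $k\ge0$. For each vector $\alpha$ of $n$ nonnegative integers with sum $k$, put
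\[
v_{\alpha,i}=\frac{\alpha+(n-1)e_i}{k+n-1},\qquad h=\frac{n-1}{k+n-1}.
\]
For $\beta=(\alpha;i_1\le\dots\le i_\delta)$, define
\[
X^\beta=\mathcal X(v_{\alpha,i_1},\dots,v_{\alpha,i_\delta}),\qquad
\lambda^\beta=\frac1\delta\sum_{s=1}^\delta v_{\alpha,i_s}.
\]
There are $m_k=\binom{k+n-1}{n-1}\binom{\delta+n-1}{n-1}$ indices $\beta$. Quadratic convergence of these coefficients under subdivision is classical \cite{Dahmen}. We need it with a constant that does not depend on the order of $X$.

\begin{lem}\label{lem:bern}
For $\lambda\in\Lambda$, the matrix $X(\lambda)$ is a convex combination of the $X^\beta$. If $4\delta^2h\le1$, then
\[
\|X^\beta-X(\lambda^\beta)\|\le(4\delta^2h)^2\max_\Lambda\|X\|.
\]
If $X$ is affine on $\Lambda$, then $X^\beta=X(\lambda^\beta)$ for every $k$.
\end{lem}
\begin{IEEEproof}
The integer parts of the numbers $(k+n-1)\lambda_i$ sum to at least $k$. Hence $\alpha\le(k+n-1)\lambda$ entrywise for some $\alpha$, and $\lambda$ is a convex combination of $v_{\alpha,1},\dots,v_{\alpha,n}$. Multilinearity gives the first claim.

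Put $u_s=v_{\alpha,i_s}-\lambda^\beta\in h(\Lambda-\Lambda)$. Expanding $\mathcal X$ gives
\[
X^\beta=\sum_{S\subseteq\{1,\dots,\delta\}}\frac{(\delta-|S|)!}{\delta!}\Big(\prod_{s\in S}\partial_{u_s}\Big)X(\lambda^\beta).
\]
The terms with $|S|=1$ cancel because $\sum_s u_s=0$. If $X$ is affine on $\Lambda$, the terms with $|S|\ge2$ vanish too.

Markov's inequality states that $|p'(0)|\le2\delta^2\max_{[0,1]}|p|$ when $\deg p\le\delta$. Write $\lambda'-\lambda''=(\lambda'-\lambda)-(\lambda''-\lambda)$ and apply it on the two segments from $\lambda$. This shows that each $\partial_{u_s}$ multiplies the maximum norm on $\Lambda$ by at most $y=4\delta^2h$. The terms with $|S|\ge2$ therefore contribute at most $(e^y-1-y)\max_\Lambda\|X\|\le y^2\max_\Lambda\|X\|$.
\end{IEEEproof}

\section{Time-domain results for a finite trial}

Let $w=q^{-1}$ denote the backward shift. Consider the plant
\begin{equation}\label{eq:plant}
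P=w\,\frac{b(w,\lambda)}{a(w,\lambda)},\qquad
a=\sum_{i=0}^\nu a_i(\lambda)w^i,\quad b=\sum_{i=0}^\nu b_i(\lambda)w^i,
\end{equation}
with $a_0b_0\ne0$ on $\Lambda$. The coefficients are polynomials of degree at most $d$, where $d\ge1$. Rational coefficients whose denominators do not vanish on $\Lambda$ reduce to this case by clearing denominators. The learning law is
\[
u_{j+1}(t)=Q\,[u_j(t)+L\,e_j(t+1)],\qquad
Q=\sum_{|i|\le r_Q}q_iw^i,\quad L=\sum_{|i|\le r_L}l_iw^i.
\]
The filter $Q$ is fixed. The vector $l=(l_i)$ ranges over a nonempty affine set $\mathcal L$, so any of its entries may be prescribed.

For a Laurent polynomial $\sum x_iw^i$, the corresponding bold capital denotes the $N\times N$ Toeplitz matrix $(x_{t-t'})$. The lifted plant is $\bP=\bA^{-1}\bB$. As in \cite{Su}, the deviation of the error from its fixed point is multiplied at each trial by
\[
\bE_N(l,\lambda)=\bP\bQ(I-\bL\bP)\bP^{-1}.
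\]

\begin{defn}
The robust convergence rate is $\gamma_N(l)=\max_{\lambda\in\Lambda}\|\bE_N(l,\lambda)\|$. The ILC system is robustly monotonically convergent if $\gamma_N(l)<1$.
\end{defn}

\begin{problem}\label{prob:1}
Find $\gamma_N^*=\inf_{l\in\mathcal L}\gamma_N(l)$, together with a learning function of certified rate close to $\gamma_N^*$.
\end{problem}

This is \cite[Problem 3]{Su}. Arbitrary Markov parameters are included by taking $\nu=N-1$, but the savings below occur when $N$ is large compared with
\[
\rho=\max\{1,\,2\nu+r_Q+r_L\}.
\]

We first remove the inverses from $\bE_N$ without forming determinants. Lower triangular Toeplitz matrices commute, so $\bE_N=\bA^{-1}\bC\bD^{-1}$, where
\[
(\bC,\bD)=\begin{cases}
\big(\bQ(\bA-\bB\bL),\ I\big)&\text{if $Q$ is causal},\\
\big(\bB\bQ(\bA-\bL\bB),\ \bB\big)&\text{otherwise}.
\end{cases}
\]
Define
\begin{equation}\label{eq:M}
M_N(\gamma,l,\lambda)=\begin{pmatrix}\gamma\bA\bA^T&\bC\\ \bC^T&\gamma\bD^T\bD\end{pmatrix},\qquad
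H_N(\lambda)=\diag(\bA\bA^T,\bD^T\bD).
\end{equation}
Multiply monomials by powers of $\sum_i\lambda_i$ so that both matrices are homogeneous in $\lambda$ of degree $\delta=2d$. Order their coordinates by time, so that each sample carries two coordinates and the entries are $2\times2$ blocks. The matrix $M_N$ is affine in $(\gamma,l)$.

\begin{lem}\label{lem:band}
(a) $M_N\ge0$ if and only if $\gamma\ge\|\bE_N\|$. If a principal submatrix of $M_N$ is positive semidefinite, then it is at most the corresponding submatrix of $2\gamma H_N$.

(b) For $N\ge2\rho$,
\begin{equation}\label{eq:struct}
M_N=T_N+\diag(U,0)+\diag(0,V).
\end{equation}
Here $T_N$ is block Toeplitz with zero blocks for $|t-t'|>\rho$, and $U$ and $V$ act on the first and last $\rho$ samples. The diagonals of $T_N$ and the matrices $U,V$ do not depend on $N$.
\end{lem}
\begin{IEEEproof}
(a) The invertible matrix $\diag(\bA,\bD^T)$ gives a congruence between $\left(\begin{smallmatrix}\gamma I&\bE_N\\ \bE_N^T&\gamma I\end{smallmatrix}\right)$ and $M_N$. Changing the sign of the second coordinate of every sample turns $M_N$ into $2\gamma H_N-M_N$.

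(b) Each block in \eqref{eq:M} is a sum of products of banded Toeplitz matrices whose half-bandwidths add up to at most $\rho$. The $(t,t')$ entry of such a product is a sum over index paths from $t$ to $t'$ of total length at most $\rho$ that stay in $[1,N]$. Summing over all paths in $\mathbb Z$ gives $T_N$. A path that leaves on the left has $t,t'\le\rho$. A path that leaves on the right has $t,t'>N-\rho$. No path does both. Subtracting these two kinds of paths gives $U$ and $V$.
\end{IEEEproof}

Next we compress the time axis. Write $N=(K+1)\rho+s$ with $K\ge1$ and $0\le s<\rho$. Split a vector of $\R^{2N}$ into consecutive parts $x_0,\dots,x_K\in\R^{2\rho}$ and $y\in\R^{2s}$. The quadratic form of any symmetric matrix with the structure \eqref{eq:struct} is
\begin{equation}\label{eq:chain}
F(x_0)+\sum_{i=0}^{K-1}G(x_i,x_{i+1})+J(x_K,y).
\end{equation}
Here $F(x)=x^TUx$ and $G(x,x')=x^TT^{0}x+2x^TT^{1}x'$, where $T^0$ and $T^1$ are the diagonal and superdiagonal blocks of $T_N$ of order $2\rho$. The form $J$ collects $V$ and the Toeplitz terms within $(x_K,y)$.

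Reduce $K$ to $1$ by halving even numbers and subtracting one from odd numbers. Let $\mathcal K$ be the set of numbers larger than $1$ that occur. For $i\in\mathcal K$, put $(i',i'')=(i/2,i/2)$ if $i$ is even and $(i',i'')=(i-1,1)$ if $i$ is odd.

\begin{lem}\label{lem:double}
Put $W_1=G$. The form \eqref{eq:chain} is positive semidefinite if and only if there are quadratic forms $W_i$ on $\R^{4\rho}$, $i\in\mathcal K$, with
\begin{equation}\label{eq:double}
\begin{aligned}
W_{i'}(x,x')+W_{i''}(x',x'')-W_i(x,x'')&\ge0\qquad(i\in\mathcal K),\\
F(x)+W_K(x,x')+J(x',y)&\ge0.
\end{aligned}
\end{equation}
These are at most $2\log_2N$ LMIs, each of order at most $6\rho$.
\end{lem}
\begin{IEEEproof}
``$\Leftarrow$'' Induction gives $W_i(x_0,x_i)\le\sum_{p<i}G(x_p,x_{p+1})$ for all $x_0,\dots,x_i$. Now use the last inequality in \eqref{eq:double}.

``$\Rightarrow$'' Let $W_i(x_0,x_i)$ be the infimum of $\sum_{p<i}G(x_p,x_{p+1})$ over $x_1,\dots,x_{i-1}$. In \eqref{eq:chain}, set $y=0$ and $x_p=0$ for $p>i$. The terms outside this sum then depend only on $x_0$ and $x_i$, so the infimum is finite. An everywhere finite partial infimum of a quadratic form is a quadratic form, namely a generalized Schur complement. Concatenating two sequences gives the first line of \eqref{eq:double}. Minimizing \eqref{eq:chain} over $x_1,\dots,x_{K-1}$ gives the second.

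The number of LMIs is $\lfloor\log_2K\rfloor$ plus the number of ones in the binary expansion of $K$. This is at most $2\log_2(K+1)\le2\log_2N$.
\end{IEEEproof}

\begin{rem}
Lemma~\ref{lem:double} is an inequality version of the doubling method for Riccati equations \cite{Anderson}. Recursive lifts of logarithmic size are also familiar from \cite{BN}. What matters here is that \eqref{eq:double} is jointly linear in $F,G,J$ and the $W_i$, so that $l$ remains a decision variable.
\end{rem}

Taking a Bernstein coefficient is a linear operation on the entries. Hence each $M_N^\beta(\gamma,l)$ again has the structure \eqref{eq:struct}. We can therefore treat the uncertainty first and compress afterwards, and no dependence of the $W_i$ on $\lambda$ has to be approximated. This gives the program
\[
(\mathrm P_{N,k})\qquad
\text{minimize }\gamma\quad\text{subject to $l\in\mathcal L$ and the LMIs \eqref{eq:double} for each }M_N^\beta(\gamma,l),
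\]
with separate variables $W_i$ for each $\beta$. If $N<2\rho$, impose $M_N^\beta\ge0$ directly. Let $\gamma_{N,k}(l)$ be the infimum of the feasible $\gamma$ for fixed $l$.

Since $\bA$ and $\bD$ are invertible on $\Lambda$, we can choose constants $\mu_\pm>0$ with
\begin{equation}\label{eq:chi}
\mu_-I\le H_N(\lambda)\le\mu_+I\quad(\lambda\in\Lambda),\qquad \chi=\mu_+/\mu_-.
\end{equation}

\begin{thm}\label{thm:time}
For $N\ge2$, the program $(\mathrm P_{N,k})$ has at most $2m_k\log_2N$ LMIs, each of order at most $6\rho$. For every $l$ the following hold.
\begin{enumerate}
\item[(a)] $\gamma_N(l)\le\gamma_{N,k}(l)$ for all $k$.
\item[(b)] $\gamma_{N,k}(l)\le(1+\epsilon)\gamma_N(l)$ whenever $0<\epsilon\le1$ and
\begin{equation}\label{eq:k}
k\ge8(n-1)\delta^2\sqrt{\chi/\epsilon}.
\end{equation}
The optimal value then lies in $[\gamma_N^*,(1+\epsilon)\gamma_N^*]$.
\item[(c)] $\gamma_{N,0}(l)=\gamma_N(l)$ if $a$ and $b$ do not depend on $\lambda$. The same holds if $Q$ is causal, $a$ does not depend on $\lambda$, and $b$ is affine in $\lambda$.
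\end{enumerate}
\end{thm}
\begin{IEEEproof}
By Lemma~\ref{lem:double}, the size is as stated and $(\gamma,l)$ satisfies the LMIs exactly when all $M_N^\beta(\gamma,l)\ge0$. Lemmas~\ref{lem:bern} and \ref{lem:band}(a) give (a). They also give (c), because $M_N$ is affine on $\Lambda$ in both cases.

For (b), let $\gamma=\gamma_N(l)$ and $\Delta=(4\delta^2h)^2$. By \eqref{eq:k}, $\Delta\le\epsilon/(4\chi)$. Lemma~\ref{lem:band}(a) gives $0\le M_N(\gamma,l,\lambda)\le2\gamma\mu_+I$ on $\Lambda$. Applying Lemma~\ref{lem:bern} to $M_N$ and to $H_N$, we get
\begin{align*}
M_N^\beta((1+\epsilon)\gamma,l)&=M_N^\beta(\gamma,l)+\epsilon\gamma H_N^\beta\\
&\ge\gamma\big[-2\Delta\mu_++\epsilon(\mu_--\Delta\mu_+)\big]I
\ \ge\ \gamma\mu_-\big(-\tfrac\epsilon2+\tfrac{3\epsilon}4\big)I\ \ge\ 0.
\end{align*}
Thus $((1+\epsilon)\gamma,l)$ satisfies the LMIs.
\end{IEEEproof}

In case (c), the LMIs have $O(\log N)$ entries in total. This order cannot be improved, even for a pure delay. The method of bounding the size of a lift by an algebraic degree comes from \cite{GPT,FS}.

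\begin{thm}\label{thm:lower}
Let $P=w$, $Q=1$, $L=l_0+l_1w$, $N\ge2$ and $\gamma>0$. If $\{l:\gamma_N(l)\le\gamma\}$ has a representation by LMIs of orders $s_1,\dots,s_m$, then $\sum_is_i^2\ge c_0\log N$ for an absolute constant $c_0>0$.
\end{thm}
\begin{IEEEproof}
Let $S$ be the lower shift matrix. In the coordinates $x=(1-l_0)/\gamma$ and $y=-l_1/\gamma$, the set is $\{(x,y):\|xI+yS\|\le1\}$. For $\pi/(N+1)<\phi<\pi/N$, put
\[
x=\frac{\sin N\phi}{\sin\phi}>0,\qquad y=-\frac{\sin(N+1)\phi}{\sin\phi}>0.
\]
Then $x\sin t\phi+y\sin(t-1)\phi=\sin(N+1-t)\phi$ for all integers $t$. Indeed, this holds for $t=0,1$, and both sides obey the same second-order recurrence. So $xI+yS$ maps the positive vector $v=(\sin t\phi)_{t=1}^N$ to its reversal, and by symmetry its transpose maps the reversal to $v$. The entrywise nonnegative matrix $(xI+yS)^T(xI+yS)$ thus has a positive eigenvector with eigenvalue $1$. Its spectral radius is therefore $1$, and this arc lies in the boundary of the set.

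Both $x$ and $y$ are polynomials in $c=\cos\phi$, with $\deg y=N$ and $x^2+y^2+2cxy=1$. For all but finitely many $y_0$, the equation $y(c)=y_0$ has $N$ distinct complex roots. If also $y_0\ne0,\pm1$, the identity shows that they give $N$ distinct values of $x$. A polynomial vanishing at infinitely many points of the arc vanishes at $(x(c),y(c))$ for all complex $c$. If its degree is less than $N$, it vanishes on infinitely many lines $y=y_0$ and is zero.

Now take an LMI representation. After removing redundant auxiliary variables, at most $\sum_is_i^2$ remain. Write each LMI as an equation $\mathcal A_i=R_i^TR_i$, and sum the squares of all the scalar equations. The set becomes the projection of the real zero set of one quartic, along $p\le2\sum_is_i^2$ variables. By quantifier elimination \cite[Theorem 14.16]{BPR}, such a projection is described by sign conditions on finitely many nonzero polynomials of degree $2^{O(p)}$. One of them vanishes at infinitely many points of the arc. Hence $N\le2^{O(p)}$.
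\end{IEEEproof}

\section{Long-trial and $z$-domain results}

The $z$-domain design of \cite[Theorem 12]{Su} minimizes
\[
\gamma_z(l)=\max_{\lambda\in\Lambda,\ |w|=1}\Big|Q(w)\Big(1-L(w)\frac{b(w,\lambda)}{a(w,\lambda)}\Big)\Big|,\qquad w=z^{-1}.
\]
We compare it with the true rate under the following assumption.

\begin{assum}\label{ass}
The plant is robustly stable: $a(w,\lambda)\ne0$ for $|w|\le1$ and $\lambda\in\Lambda$. If $Q$ is non-causal, the plant is also robustly minimum phase: $b(w,\lambda)\ne0$ on the same set.
\end{assum}

Stability is also assumed in \cite[Section III]{Su}. For a stable plant, the second condition is necessary for monotonic convergence on arbitrarily long trials, as the next lemma shows.

\begin{lem}\label{lem:nmp}
Let $Q$ be non-causal. If $b(w_0,\lambda)=0\ne a(w_0,\lambda)$ for some $|w_0|\le1$ and $\lambda\in\Lambda$, then $\gamma_N(l)\to\infty$ as $N\to\infty$, for every fixed $l$.
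\end{lem}
\begin{IEEEproof}
Note that $w_0\neq0$. Let $r\ge1$ be the largest integer with $q_{-r}\ne0$, and put $v(t)=\min\{1,2t/N\}\,w_0^{N-t}$ for $1\le t\le N$. Since $b(w_0)=0$, every entry of $\bB v$ is $O(1/N)$, so $\|\bB v\|\to0$.

For $t$ within a fixed distance of $N$ and $N$ large, $(\bA v)(t)=a(w_0)w_0^{N-t}$. For such $t\le N-r$ we get $(\bQ\bA v)(t)=Q(w_0)a(w_0)w_0^{N-t}$. At $t=N-r+1$, the term $q_{-r}a(w_0)/w_0$ is missing from this expression. Therefore
\[
(\bB\bQ\bA v)(N-r+1)=-b_0q_{-r}a(w_0)/w_0\ne0.
\]
As $\bB\bQ\bL\bB v\to0$, the norm $\|\bC v\|$ stays away from zero. But $\|\bC v\|\le\|\bA\|\,\|\bE_N\|\,\|\bB v\|$, and $\|\bA\|$ is bounded.
\end{IEEEproof}

Under Assumption~\ref{ass}, $\bA$ and $\bA^{-1}$ are sections of the Toeplitz operators with symbols $a$ and $1/a$, and likewise for $\bD$. Let $D\in\{1,b\}$ be the symbol of $\bD$. Then \eqref{eq:chi} holds \emph{for all $N$} with
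\[
\mu_-=\min_{\lambda\in\Lambda,\,|w|=1}\min\{|a|^2,|D|^2\},\qquad
\mu_+=\max_{\lambda\in\Lambda,\,|w|=1}\max\{|a|^2,|D|^2\}.
\]
We use these constants from now on.

\subsection{Design for all long trials}

Let $M^+$ be the half-infinite matrix obtained from \eqref{eq:struct} by keeping the corner $U$ and continuing the Toeplitz part to the right. Let $M^-$ keep $V$ and continue to the left. For these matrices, positive semidefiniteness refers to finitely supported vectors. Define
\[
\gamma_\infty(l)=\inf\{\gamma\ge0:\ M^+(\gamma,l,\lambda)\ge0\text{ and }M^-(\gamma,l,\lambda)\ge0\text{ for all }\lambda\in\Lambda\}.
\]
The set on the right is closed. After reversing time in $M^-$, the two quadratic forms can be written as in \eqref{eq:chain}, namely as $F^\pm(x_0)+\sum_{i\ge0}G^\pm(x_i,x_{i+1})$. The next lemma is the storage function argument of \cite{Willems}.

\begin{lem}\label{lem:half}
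The form $F(x_0)+\sum_{i\ge0}G(x_i,x_{i+1})$ is positive semidefinite if and only if some quadratic form $X$ satisfies
\begin{equation}\label{eq:half}
G(x,x')+X(x')-X(x)\ge0,\qquad F(x)+X(x)\ge0.
\end{equation}
\end{lem}
\begin{IEEEproof}
``$\Leftarrow$'' Sum the first inequality along a finitely supported sequence and add the second.

``$\Rightarrow$'' Let $X(x_0)$ be the infimum of $\sum_iG(x_i,x_{i+1})$ over finitely supported continuations of $x_0$. It is a decreasing limit of quadratic forms bounded below by $-F$. Hence it is a quadratic form with $F+X\ge0$. Prescribing $x_1=x'$ gives the first inequality.
\end{IEEEproof}

Let $(\mathrm P_{\infty,k})$ be the program that minimizes $\gamma$ subject to $l\in\mathcal L$ and \eqref{eq:half} for every $(M^+)^\beta$ and $(M^-)^\beta$, each with its own $X$. It has $4m_k$ LMIs of order at most $4\rho$. Define $\gamma_{\infty,k}(l)$ as before.

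\begin{thm}\label{thm:limit}
Under Assumption~\ref{ass}, the following hold for every $l$.
\begin{enumerate}
\item[(a)] For $N\ge4\rho$ and $\epsilon_N=80\chi\rho^3/N^2$,
\[
(1+\epsilon_N)^{-1}\gamma_\infty(l)\le\gamma_N(l)\le(1+\epsilon_N)\gamma_\infty(l).
\]
\item[(b)] $\gamma_z(l)\le\gamma_\infty(l)$. If $Q$ is causal, then $\gamma_\infty(l)=\sup_N\gamma_N(l)$. If $L$ is causal as well, then $\gamma_\infty(l)=\gamma_z(l)$.
\item[(c)] $\gamma_\infty(l)\le\gamma_{\infty,k}(l)$ for all $k$. If $0<\epsilon\le1$ and \eqref{eq:k} holds, then $\gamma_{\infty,k}(l)\le(1+\epsilon)\gamma_\infty(l)$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
(a) Put $m=N-2\rho\ge N/2$. Call a principal submatrix on at most $m$ consecutive samples a window. No window of $M_N$ meets both corners, and $M_N$ has a purely Toeplitz window of length $m$. Thus the windows of $M_N$ are exactly those of $M^+$ together with those of $M^-$.

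Fix $\lambda$, and suppose that all windows are positive semidefinite at some $\gamma\ge0$. Let $M$ be any of $M_N$, $M^+$ and $M^-$. It suffices to show that $M\ge0$ at $(1+\epsilon_N)\gamma$.

Put $\varphi(t)=\sqrt{2/(m+1)}\,\sin(\pi t/(m+1))$ for $1\le t\le m$, and $\varphi(t)=0$ otherwise. Its autocorrelation $R(i)=\sum_t\varphi(t)\varphi(t+i)$ has $R(0)=1$ and $R(1)=\cos(\pi/(m+1))$. By the triangle inequality,
\[
0\le1-R(i)=\tfrac12\|\varphi-\varphi(\cdot+i)\|^2\le i^2(1-R(1))\le2\pi^2i^2/N^2.
\]
For a finitely supported $x$, each vector $x^{(p)}(t)=\varphi(t-p)x(t)$ is supported in a window. Hence
\[
0\le\sum_{p\in\mathbb Z}(x^{(p)})^TMx^{(p)}=\sum_{t,t'}R(t-t')\,x(t)^TM_{tt'}x(t').
\]
Since $m>\rho$, each nonzero block $M_{tt'}$ lies in a window. By Lemma~\ref{lem:band}(a), its norm is at most $2\gamma\mu_+$. Using $\sum_{|i|\le\rho}i^2\le2\rho^3$, we obtain
\[
x^TMx\ge-2\gamma\mu_+\sum_{|i|\le\rho}(1-R(i))\|x\|^2
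\ge-\frac{8\pi^2\gamma\mu_+\rho^3}{N^2}\|x\|^2\ge-\epsilon_N\gamma\mu_-\|x\|^2.
\]
Raising $\gamma$ to $(1+\epsilon_N)\gamma$ adds at least $\epsilon_N\gamma\mu_-\|x\|^2$, as required.

(b) If $M^+\ge0$, then all sections of its Toeplitz part are positive semidefinite, and so is its symbol on $|w|=1$. This $2\times2$ symbol has diagonal entries $\gamma|a|^2$ and $\gamma|D|^2$, and off-diagonal entries of modulus $|aDQ(1-Lb/a)|$. Thus $\gamma_z\le\gamma_\infty$.

If $Q$ is causal, then $\bE_N=\bQ-\bQ\bP\bL$ with $\bQ\bP$ lower triangular. So $\bE_N$ is a leading submatrix of $\bE_{N+1}$, and $\gamma_N$ is nondecreasing with limit $\gamma_\infty$. If $L$ is also causal, then $\bE_N$ is a section of the Toeplitz operator with symbol $Q(1-Lb/a)$, and $\gamma_N\le\gamma_z$.

(c) Every finite section of $M^\pm$ is a principal submatrix of some $M_N$, so \eqref{eq:chi} applies to it. The proof of Theorem~\ref{thm:time}(a) and (b) now applies to each section, with Lemma~\ref{lem:half} in place of Lemma~\ref{lem:double}.
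\end{IEEEproof}

\begin{rem}
It is classical that the limit of such norms is governed by two half-line operators \cite{BS}. The proof of (a) uses the IMS localization technique \cite{CFKS} to get a relative bound that is uniform in $l$ and $\lambda$. The fully causal case of (b) is known \cite{NG}. The exponent in (a) is sharp: for $P=w$, $Q=1$ and $L=1-(w+w^{-1})/4$, one has $\gamma_N=\frac12\cos\frac{\pi}{N+1}$.
\end{rem}

We can now state the main design result.

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass} hold and let $0<\epsilon\le1$. Let $k$ be the least integer satisfying \eqref{eq:k}, and put $N_\epsilon=\max\{4\rho,\sqrt{80\chi\rho^3/\epsilon}\}$. Use $(\mathrm P_{N,k})$ if $N<N_\epsilon$, and use the single program $(\mathrm P_{\infty,k})$ for all $N\ge N_\epsilon$. Then, for every $N$:
\begin{enumerate}
\item[(a)] every feasible $(\gamma,l)$ satisfies $\gamma_N(l)\le(1+\epsilon)\gamma$, and even $\gamma_N(l)\le\gamma$ if $Q$ is causal or $N<N_\epsilon$;
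\item[(b)] the optimal value is at most $(1+\epsilon)^2\gamma_N^*$;
\item[(c)] the program has at most $2m_k\log_2N_\epsilon=O(\epsilon^{-(n-1)/2}\log(2/\epsilon))$ LMIs of order at most $6\rho$, where the constant depends only on $n,d,\rho,\chi$.
\end{enumerate}
Replacing $\epsilon$ by $\epsilon/7$ solves Problem~\ref{prob:1} within a factor $1+\epsilon$.
\end{thm}
\begin{IEEEproof}
For $N<N_\epsilon$, use Theorem~\ref{thm:time}, whose parts (a) and (b) hold also for $N=1$. For $N\ge N_\epsilon$ we have $\epsilon_N\le\epsilon$, so Theorem~\ref{thm:limit} gives
\[
(1+\epsilon)^{-1}\gamma_N(l)\le\gamma_\infty(l)\le\gamma_{\infty,k}(l)\le(1+\epsilon)\gamma_\infty(l)\le(1+\epsilon)^2\gamma_N(l).
\]
It also gives $\gamma_N(l)\le\gamma_\infty(l)$ for causal $Q$. Finally, $4m_k\le2m_k\log_2N_\epsilon$ and $(1+\epsilon/7)^3\le1+\epsilon$.
\end{IEEEproof}

\subsection{Nonexistence of an exact LMI condition}

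In the nominal case, one SOS constraint describes the $z$-domain condition exactly \cite[Lemma 9]{Su}. We show that a single affine parameter can rule out every exact LMI description. Let $n=2$ and $\theta=\lambda_1\in[0,1]$, and consider
\begin{equation}\label{eq:bad}
a=\Big(1+\frac{\theta w}{10}\Big)(2-w^7),\qquad b=a-\frac{\theta}{20}(w^6-w^8),\qquad Q=1,\qquad L=\sum_{i=0}^{14}l_iw^i.
\end{equation}
For $|w|\le1$ we have $|a|\ge0.9$ and $|b-a|\le0.1$, so the plant is robustly stable and minimum phase. The filters are causal, so $\gamma_z=\gamma_\infty=\sup_N\gamma_N$.

We follow the approach of Scheiderer \cite{Scheiderer}, in the form given by Fawzi \cite{Fawzi}, which turns an LMI representation into sums of squares of semialgebraic functions. Sums of squares with fractional exponents were used as an obstruction by Bodirsky, Kummer and Thom \cite{BKT}. The additional ingredients are the following obstruction, which is only quadratic in one variable, and its realization by the fixed plant \eqref{eq:bad}.

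\begin{lem}\label{lem:notsos}
For $\Gamma>0$ and any integer $\ell\ge1$, the polynomial
\[
g(x,\tau)=\Gamma(\tau-x)^2+x^4(x+1)(x+2)
\]
is not a sum of squares in $\R[x,\tau^{1/\ell},\tau^{-1/\ell}]$.
\end{lem}
\begin{IEEEproof}
Suppose $g=\sum_ig_i^2$. Give $x$ weight $1$ and $\tau$ weight $3$. In a sum of squares, neither the terms of lowest order in $\tau$ nor those of highest weight can cancel. So each monomial $x^p\tau^\xi$ of $g_i$ has $\xi\ge0$ and $p+3\xi\le3$.

On the half-line $\tau=x>0$, these monomials become distinct powers of $x$, except for the pair $x,\tau$. Since $g(x,x)=O(x^4)$, we have $g_i(x,x)=O(x^2)$ as $x\downarrow0$. It follows that
\[
g_i=c_i(\tau-x)+x^2\phi_i,
\]
where $c_i\in\R$ and $\phi_i\in\R[x,\tau^{1/\ell}]$ has degree at most one in $x$.

Setting $x=0$ gives $\sum_ic_i^2=\Gamma$. After an orthogonal transformation of the $g_i$, we may assume $c_1=\sqrt\Gamma$ and $c_i=0$ for $i>1$. Then
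\[
2\sqrt\Gamma\,(\tau-x)\phi_1=x^2\Big[(x+1)(x+2)-\sum_i\phi_i^2\Big].
\]
Thus $x^2$ divides $\phi_1$, which forces $\phi_1=0$. Hence $(x+1)(x+2)=\sum_i\phi_i^2$. This fails at $x=-3/2$, $\tau=1$.
\end{IEEEproof}

\begin{thm}\label{thm:no}
For \eqref{eq:bad}, neither $\mathcal C=\{l\in\R^{15}:\gamma_z(l)\le\frac12\}$ nor $\{l\in\R^{15}:\gamma_z(l)<\frac12\}$ has an LMI representation.
\end{thm}
\begin{IEEEproof}
The choice $L=1$ gives $\gamma_z\le1/9$. By convexity, both sets have closure $\mathcal C$. Suppose that a set $\mathcal S$ with closure $\mathcal C$ has an LMI representation.

We shall use the following fact three times.
\begin{quote}
$(*)$ Let $\R^p$-valued functions $v_i$ converge pointwise to a function $v$ with linearly independent components. If $Z_i\ge0$ and $v_i^TZ_iv_i$ converges pointwise, then its limit is $v^TZv$ for some $Z\ge0$.
\end{quote}
To see this, choose $p$ points at which the values of $v$ form a basis. Summing $v_i^TZ_iv_i$ over these points bounds the trace of $Z_i$, so a subsequence of $Z_i$ converges.

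\emph{Step 1: coordinates.} Write $L=1-\frac12w^7(1-\eta)$. This identifies $l$ affinely with a real Laurent polynomial $\eta$ with exponents from $-7$ to $7$. For $w=e^{\jj\omega}$, put
\[
p=\frac{\cos\omega}{10},\qquad r=\frac{\sin\omega}{10},\qquad m=\frac w{10}+\jj r\,\frac{w^7}{2-w^7}.
\]
Then $|m|\le1/5$, and $\im m=r\re\frac{2}{2-w^7}>0$ for $0<\omega<\pi$. Since $a-b=-\jj\theta rw^7$, substitution gives
\[
1-L\frac ba=\frac{w^7}2\cdot\frac{1+\theta p-\eta(1+\theta m)}{1+\theta p+\jj\theta r}.
\]
So $\eta\in\mathcal C$ if and only if $|1+\theta p-\eta(1+\theta m)|\le|1+\theta p+\jj\theta r|$ for $(\omega,\theta)\in[0,\pi]\times[0,1]$. Equivalently, on that set,
\begin{equation}\label{eq:f}
f_\eta:=r^2\theta^2+2(1+\theta p)\re[\eta(1+\theta m)]-|\eta|^2|1+\theta m|^2\ge0.
\end{equation}
On $(0,\pi)\times(0,1)$, define $\psi=r^2/\im m$ and
\begin{equation}\label{eq:Phi}
\Phi_\eta=|1+\jj\psi\theta|\,|1+\theta p+\jj\theta r|-\re\big[(1+\jj\psi\theta)\big(1+\theta p-\eta(1+\theta m)\big)\big].
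\end{equation}
This function is affine in $\eta$, semialgebraic in $(\cos\omega,\theta)$, and nonnegative for $\eta\in\mathcal C$.

\emph{Step 2: a fixed space of square roots.} Write $\mathcal S=\{\eta:\mathcal A(\eta,y)\ge0\text{ for some }y\}$, where $\mathcal A$ includes a diagonal block equal to $1$. Restrict to the affine hull of the solution set and remove the common kernel of $\mathcal A$ there. The LMI is then strictly feasible. For each $(\omega,\theta)$, semidefinite duality gives $Z(\omega,\theta)\ge0$ such that
\[
\Phi_\eta(\omega,\theta)=\operatorname{tr}\big(Z(\omega,\theta)\mathcal A(\eta,y)\big)
\]
on this affine hull. By semialgebraic choice, we may take $Z$ semialgebraic in $(\cos\omega,\theta)$.

Let $\mathcal U$ be the finite-dimensional span of the entries of $Z^{1/2}$. For $\eta\in\mathcal S$, the function $\Phi_\eta$ is the sum of the squares of the entries of $Z^{1/2}\mathcal A(\eta,y)^{1/2}$. By $(*)$, $\Phi_\eta$ is a sum of squares of elements of $\mathcal U$ for every $\eta\in\mathcal C$.

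\emph{Step 3: expansion at $\theta=0$.} There are $\omega_0\in(0,\pi)$ and $\ell\ge1$ such that each $u\in\mathcal U$ has a convergent expansion
\[
u=\sum_{i\ge0,\ i'\ge-i_0}u_{ii'}\,s^i\theta^{i'/\ell},\qquad s=\omega-\omega_0,
\]
for small $|s|$ and small $\theta>0$. This is the Puiseux theorem with a parameter, and we recall the argument. Each generator of $\mathcal U$ is continuous off an algebraic curve in the variables $(\cos\omega,\theta)$, and is a root of a squarefree polynomial with coefficients polynomial in them. For all but finitely many $\omega_0$, these curves and the zeros of the leading coefficients and discriminants meet a small complex bidisc about $(\cos\omega_0,0)$ only inside $\{\theta=0\}$. Off $\{\theta=0\}$ the roots form a finite unramified covering and grow at most like a power of $1/|\theta|$. They therefore have expansions of the stated form. By continuity, each generator agrees with one root on the real part of the bidisc where $\theta>0$.

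Give $s$ weight $1$ and $\theta$ weight $3$, and call the part of lowest weight of a nonzero series its initial form. Choose a basis of the germs of $\mathcal U$ adapted to the filtration by lowest weight. The initial forms of this basis are linearly independent elements of $\R[s,\theta^{1/\ell},\theta^{-1/\ell}]$.

\emph{Step 4: a family of feasible learning functions.} If $\eta$ takes real values in $[0,\frac12]$, then \eqref{eq:f}, $|p|\le0.1$ and $|m|\le0.2$ give
\[
f_\eta\ge r^2\theta^2+1.44\,\eta(1-\eta)\ge r^2\theta^2+\eta/2.
\]
Put $\eta_0=(\cos\omega-\cos\omega_0)^6/128$. Then $f_{\eta_0}>0$ on $[0,\pi]\times[0,1]$ except at $(\omega_0,0)$. Let $r_0,\psi_0$ be the values of $r,\psi$ at $\omega_0$. Define $\kappa>0$ by $2\eta_0=r_0^2\kappa^2s^6+O(s^7)$.

Fix $\sigma>0$. For $0\le\varepsilon\le1$, put
\[
v=\kappa\varepsilon^2s,\qquad Y=\kappa^2\big[s^4(s+\varepsilon)(s+2\varepsilon)+\sigma\varepsilon^6\big].
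\]
A nonzero real Laurent polynomial with exponents from $-7$ to $6$ cannot have sevenfold zeros at both $e^{\pm\jj\omega_0}$. By counting dimensions, every complex polynomial of degree at most six in $s$ is the sixth-order Taylor polynomial of exactly one such Laurent polynomial. So there is a unique $\eta_\varepsilon$ of this kind with
\[
\im\eta_\varepsilon=\psi_0v+O(s^7),\qquad
2\re\eta_\varepsilon=(r_0^2+\psi_0^2)v^2+r_0^2Y+O(s^7).
\]
It depends polynomially on $\varepsilon$, so the remainders are uniform, and it equals $\eta_0$ at $\varepsilon=0$.

Let $\varrho=\varepsilon+|s|+\theta^{1/3}$. Then $\theta$ and $\im\eta_\varepsilon$ are $O(\varrho^3)$, and $\re\eta_\varepsilon=O(\varrho^6)$. Expand \eqref{eq:f} and \eqref{eq:Phi}, and use $\im m=r^2/\psi$. This gives
\begin{align}
f_{\eta_\varepsilon}&=r^2\theta^2+2\re\eta_\varepsilon-2\theta\im m\,\im\eta_\varepsilon-(\im\eta_\varepsilon)^2+O(\varrho^7)\nonumber\\
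&=r_0^2\big[(\theta-v)^2+Y\big]+O(\varrho^7),\label{eq:fexp}\\
2\Phi_{\eta_\varepsilon}&=(r^2+\psi^2)\theta^2+2\re\eta_\varepsilon-2\theta(\im m+\psi)\im\eta_\varepsilon+O(\varrho^7)\nonumber\\
&=(r_0^2+\psi_0^2)(\theta-v)^2+r_0^2Y+O(\varrho^7).\label{eq:Phiexp}
\end{align}

The product $s^4(s+\varepsilon)(s+2\varepsilon)$ is negative only for $-2\varepsilon<s<-\varepsilon$. There it is at least $-s^4\varepsilon^2/4\ge-\varepsilon^4s^2$, while $(\theta-v)^2\ge\kappa^2\varepsilon^4s^2$ because $\theta\ge0>v$. So the bracket in \eqref{eq:fexp} is at least $\kappa^2\sigma\varepsilon^6$. For $\varepsilon=0$ it equals $\theta^2+\kappa^2s^6$. It is thus positive whenever $\varrho>0$, and by weighted homogeneity it is at least $c_\sigma\varrho^6$ for some $c_\sigma>0$.

Consequently there is $\varrho_0>0$ such that $f_{\eta_\varepsilon}\ge0$ when $\varrho\le\varrho_0$. On the compact set where $|s|+\theta^{1/3}\ge\varrho_0/2$, the functions $f_{\eta_\varepsilon}$ converge uniformly to $f_{\eta_0}>0$. Hence $\eta_\varepsilon\in\mathcal C$ for all small $\varepsilon$.

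\emph{Step 5: the limit.} Substitute $s=\varepsilon x$ and $\theta=\kappa\varepsilon^3\tau$, with $x\in\R$ and $\tau>0$. By \eqref{eq:Phiexp}, as $\varepsilon\downarrow0$,
\[
\frac{2\Phi_{\eta_\varepsilon}}{r_0^2\kappa^2\varepsilon^6}\ \longrightarrow\ g(x,\tau)+\sigma,\qquad\text{with }\Gamma=1+\psi_0^2/r_0^2.
\]
Divide each basis element from Step 3 by $\varepsilon$ raised to its lowest weight. It then converges pointwise to its initial form, evaluated at $(x,\kappa\tau)$. By Step 2 and $(*)$, the function $g+\sigma$ is a sum of squares of linear combinations of these initial forms. The forms do not depend on $\sigma$. Letting $\sigma\downarrow0$ and using $(*)$ again shows the same for $g$. This contradicts Lemma~\ref{lem:notsos}.
\end{IEEEproof}

\begin{rem}
For fixed $k$ and $\gamma$, the vectors $l$ that pass the SOS test of \cite[Lemma 10]{Su} form a set with an LMI representation. Indeed, positivity of the margin $\epsilon$ in that test is expressed by $\left(\begin{smallmatrix}\epsilon&1\\1&y\end{smallmatrix}\right)\ge0$. So for the plant \eqref{eq:bad} and each $k$, the test with $\gamma=1/2$ rejects some learning function whose rate is below $1/2$. Changing the multipliers or the Lyapunov functions cannot repair this with finitely many LMIs.
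\end{rem}

\section{Examples}

Both examples can be checked by hand. No numerical optimization is reported.

\emph{Size of the program.} The plant in \cite[Section IV]{Su} has $\nu=2$, $n=2$ and $d=1$. For $N=100$, the time-domain method is set aside there because it needs a $200\times200$ matrix polynomial of high degree. Take $Q=1$ and allow all seven coefficients $l_{-3},\dots,l_3$. Then $\rho=7$ and $m_k=3(k+1)$, and the programs have the following sizes.
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
$N$ & $K$ & number of LMIs & largest order\\
\hline
$100$ & $13$ & $18(k+1)$ & $42$\\
$10^6$ & $142856$ & $69(k+1)$ & $42$\\
all $N$ at once & -- & $12(k+1)$ & $28$\\
\hline
\end{tabular}
\end{center}

\emph{Failure of the $z$-domain design.} Let $a=(1+0.9w)^3$, $b=1$ and $Q=1$. This plant is stable and minimum phase. Fix $l_{-1}=-0.4$, and leave $l_0,\dots,l_3$ free. The coefficient of $w^{-1}$ in $1-L/a$ is $0.4$. By Parseval's identity, the unique $z$-domain optimum is therefore $L=(1-0.4w^{-1})a$, with $\gamma_z=0.4$.

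This learning function has $l_0=-0.08$, so the $(1,1)$ entry of $\bE_N$ is $1-l_0=1.08$. Thus $\gamma_N\ge1.08$ for every $N$, and convergence is not monotonic for any trial length. By Theorems~\ref{thm:time}(a) and \ref{thm:limit}, the programs above assign it a rate of at least $1.08$.

\section{Conclusion}

For plants and filters of fixed orders satisfying Assumption~\ref{ass}, the optimal robust monotonic convergence rate can be certified to any relative accuracy by LMIs whose number and order are bounded independently of the trial length. Non-causal filters are included. Exact descriptions can require size of order $\log N$ for a finite trial, and may not exist for the limit problem. The program size still grows exponentially with the number of vertices, and we have not determined the best dependence on $\epsilon$.

\end{document}
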